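# Sharp limits for certifying reduced-order optimal control of switched linear systems with few full-order evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately a linear-quadratic optimal control problem with convex input constraints and Moreau–Yosida-regularized output constraints can be certified from a reduced model, a bound $c_r$ on its input-output error, and $k$ full-order evaluations. An evaluation is one forward and one adjoint simulation whose inputs are chosen together. Methods are deterministic, have no other access to the full-order model, and may solve reduced problems exactly at no cost. Let $\lambda$ be the control weight, $\gamma$ the penalty, $\delta=c_r\sqrt{(1+\gamma)/\lambda}$, and $\sinh\theta=1/\delta$. For zero reference input, the best worst-case ratio between certified upper and lower bounds on the optimal value is exactly $\coth^2((k+\frac12)\theta)$. The best worst-case ratio between the cost of a computed control and the optimal value is exactly $\coth^2((k+1)\theta)$. Arbitrary reference inputs cost exactly one more evaluation. In particular, the value enclosure of Kartmann, Manucci, Unger, and Volkwein can be improved from second to third order in $c_r$ with the same number of simulations, and no further. The best worst-case effectivity of an error estimator with one evaluation is exactly $\delta+\sqrt{1+\delta^2}$. The lower bounds already hold for two stable modes and a single switch.

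**Key words.** Switched linear systems, model reduction, optimal control, a posteriori error estimation, lower complexity bounds.

**MSC codes.** 49M29, 65Y20, 93A15, 93C30

## 1. Introduction

Let the *full-order model* (FOM) be a *switched linear system* (SLS)

$$
E_{\sigma(t)}\dot{\mathbf x}=A_{\sigma(t)}\mathbf x+B_{\sigma(t)}u,\qquad \mathbf x(t^+)=K_{\sigma(t^+),\sigma(t^-)}\mathbf x(t^-),\qquad y=C_{\sigma(t)}\mathbf x, \tag{1.1}
$$

with $\mathbf x(0)=0$, invertible matrices $E_j$, and a piecewise constant switching signal $\sigma$. A *reduced-order model* (ROM) is a system of the same form with fewer states. For fixed $\sigma$ and horizon $T$, the two models define bounded input-output operators $S,\tilde S\colon L^2(0,T;\mathbb R^m)\to L^2(0,T;\mathbb R^p)$. We assume that a number $c_r>0$ with

$$
\|S-\tilde S\|\le c_r \tag{1.2}
$$

is available. Balanced truncation with common Gramians provides one, namely twice the sum of the neglected singular values; see [14] and [7, (3.6)].

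Let $U_{\rm ad}\subseteq\mathbb R^m$ and $Y_{\rm ad}\subseteq\mathbb R^p$ be nonempty, closed, and convex. Write $\mathscr U_{\rm ad}$ and $\mathscr Y_{\rm ad}$ for the $L^2$ functions with values in these sets. Given references $u_d,y_d$ and weights $\lambda,\gamma>0$, the Moreau–Yosida-regularized *optimal control problem* (OCP) is

$$
J^\star=\min_{u\in\mathscr U_{\rm ad}}J(u),\qquad J(u)=\tfrac12\|Su-y_d\|^2+\tfrac\lambda2\|u-u_d\|^2+\tfrac\gamma2\operatorname{dist}(Su,\mathscr Y_{\rm ad})^2. \tag{1.3}
$$

Its solution is $u^\star$, with output $y^\star=Su^\star$ and multiplier $\xi^\star=\gamma(y^\star-P_{\mathscr Y_{\rm ad}}y^\star)$. Replacing $S$ by $\tilde S$ gives the ROM-OCP and the triple $(\tilde u^\star,\tilde y^\star,\tilde\xi^\star)$. Its error is

$$
e=\big(\|y^\star-\tilde y^\star\|^2+\lambda\|u^\star-\tilde u^\star\|^2+\gamma^{-1}\|\xi^\star-\tilde\xi^\star\|^2\big)^{1/2}.
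$$

Kartmann, Manucci, Unger, and Volkwein [7, Thms. 2.4 and 2.5] prove $e\le\Delta_0$, where

$$
\Delta_0^2=\lambda^{-1}\|(S-\tilde S)^*(\tilde y^\star-y_d+\tilde\xi^\star)\|^2+(1+\gamma)\|(S-\tilde S)\tilde u^\star\|^2,
$$

and they enclose $J^\star$ in an interval of length $\frac12\Delta_0^2$. Both bounds take one forward and one adjoint FOM simulation. They also derive coarser bounds that use (1.2) and no simulation. We ask how much sharper any such bound can be.

A *full-order evaluation* takes a pair $(u,y)$ and returns $(Su,S^*y)$. A *$k$-evaluation method* is a deterministic procedure that receives the ROM, the number $c_r$, and the configuration $(\sigma,y_d,u_d,U_{\rm ad},Y_{\rm ad},\lambda,\gamma,T)$. It accesses the FOM only through $k$ full-order evaluations, each of which may depend on the earlier answers. All other computations are unrestricted. This models the regime in which full-order simulations dominate the cost.

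Fix $\lambda,\gamma,c_r,T>0$. An *instance* consists of a FOM, a ROM, and a configuration with these parameters such that (1.2) holds. We define three constants. Each is the infimum of all $C$ for which some $k$-evaluation method returns, on every instance, the following:

- $\mathsf V_k$: numbers $\underline J,\overline J$ with $\underline J\le J^\star\le\overline J\le C\underline J$;
- $\mathsf C_k$: a control $u\in\mathscr U_{\rm ad}$ with $J(u)\le CJ^\star$;
- $\mathsf E_k$: a number $\Delta$ with $e\le\Delta\le Ce$.

Our results involve the parameters only through

$$
\delta=c_r\sqrt{\frac{1+\gamma}{\lambda}},\qquad \theta=\operatorname{arsinh}\frac1\delta,\qquad a=\sqrt{1+\delta^2},\qquad \rho=\exp(-\theta)=\frac{\delta}{1+a}. \tag{1.4}
$$

### 1.1. Literature review

A posteriori bounds for reduced linear-quadratic problems are developed in [15, 7]. For unconstrained problems, Kartmann and Volkwein [8, Cor. 6] give upper and lower error bounds whose ratio, in our notation, is $1+\|S\|^2/\lambda$. For finite element discretizations, two-sided bounds on the error and on the cost appear in [4] and [16]. Sharp guarantees for minimizers of a surrogate objective, under one-sided information and without oracle calls, are derived in [2]. These works do not address what a prescribed number of simulations can achieve.

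The closest lower bounds come from optimization. Zhang, Hong, and Zhang [17, Thm. 3.5] study bilinear, strongly convex-concave saddle-point problems with normalized coupling strength $\delta$. They show that the duality gap after $k$ iterations can be as large as a constant times $\rho^{2k}$. The method of Chambolle and Pock [3] attains the resulting iteration count in order of magnitude. If a similar problem can be solved for free, Beznosikov et al. [1] show that $\Theta((1+\delta)\log(1/\epsilon))$ rounds of access to the true problem are necessary and sufficient to approximate its solution. Thus the base $\rho^2$ in the lower bound and the order of the iteration count are known. We determine the exact constants for each finite $k$, and we do so for certification as well as approximation. This matters for model reduction, where $k$ is zero or one and an order-of-magnitude iteration count says little.

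Our proofs borrow several ideas.

- Shifting a cheap optimization problem by measured output and gradient defects is known as modifier adaptation [10].
- Our iteration is a Peaceman–Rachford-type step [9] in an enlarged space. The enlargement is related to the dilation of O'Connor and Vandenberghe [12].
- The iteration is anchored as in Halpern's method [6], with the weights of Park and Ryu [13] in its regular steps.
- The lower bounds use a resisting oracle in the manner of Nemirovsky [11], together with the Jacobi matrices of Chebyshev quadrature rules of Gauss, Radau, and Lobatto type; cf. [5].

### 1.2. Outline and main contributions

First, Section 2 constructs methods that alternate between full-order evaluations and exact solves of the ROM-OCP with shifted data. For $u_d=0$ and $k=1$, they enclose $J^\star$ in an interval of length at most $\frac12\delta^3J^\star$, whereas the interval of [7] has length of order $\delta^2$. The gain comes from a shortened last step, after which the one unknown quantity in the primal and dual bounds can be cancelled without another simulation.

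Second, Section 3 constructs pairs of switched systems that a given method cannot tell apart. Together with Section 2, this proves (Theorem 3.4) that over the instances with $u_d=0$

$$
\mathsf V_k=\coth^2\big((k+\tfrac12)\theta\big),\qquad \mathsf C_k=\coth^2\big((k+1)\theta\big)\qquad(k\ge0).
$$

If all $u_d$ are admitted and $k\ge1$, the same formulas hold with $k-1$ on the right-hand sides. In particular, for a fixed $c_r$, the worst-case number of evaluations needed to certify a given relative accuracy grows like $\sqrt\gamma$.

Third, the same theorem gives $\mathsf E_1=\delta+\sqrt{1+\delta^2}$. The optimal estimator uses the same two simulations as $\Delta_0$. For $k\ge2$ we do not determine $\mathsf E_k$. We prove upper and lower bounds that differ by less than a factor of two in the number of evaluations.

Finally, Section 4 compares the bounds on explicit examples.

### 1.3. Notation

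Norms without a subscript are $L^2$, Euclidean, or induced operator norms. For a closed convex set $\mathcal C$, the metric projection is $P_{\mathcal C}$. The normal cone is $N_{\mathcal C}(v)$, which is empty for $v\notin\mathcal C$, and $N_{\mathcal C}^{-1}$ is the inverse relation. The components of an element $f$ of a product of two spaces are $f'$ and $f''$. The imaginary unit is $\mathrm i$.

## 2. Bounds for the optimal value, the computed control, and the reduction error

This section uses only (1.2) and convexity. It applies to arbitrary bounded operators between Hilbert spaces and arbitrary nonempty closed convex constraint sets.

### 2.1. Splitting the optimality system

Let $\mathcal H=L^2(0,T;\mathbb R^m)\times L^2(0,T;\mathbb R^{2p})$. Put

$$
Gv=\lambda^{-1/2}(Sv,\sqrt\gamma\,Sv),\qquad \mathcal V=\sqrt\lambda\,\mathscr U_{\rm ad},\qquad \mathcal Y=\{y_d\}\times\sqrt\gamma\,\mathscr Y_{\rm ad},\qquad v_d=\sqrt\lambda\,u_d.
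$$

Define $\tilde G$ from $\tilde S$ in the same way and let $D=G-\tilde G$, so that $\|D\|\le\delta$. In the variable $v=\sqrt\lambda\,u$, problem (1.3) becomes

$$
\min_{v\in\mathcal V}\ \tfrac12\|v-v_d\|^2+\tfrac12\operatorname{dist}(Gv,\mathcal Y)^2. \tag{2.1}
$$

For $z=(v,w)\in\mathcal H$, set

$$
\mathcal A(z)=\big(N_{\mathcal V}(v)+\tilde G^*w\big)\times\big(N_{\mathcal Y}^{-1}(w)-\tilde Gv\big),\qquad \Gamma z=(D^*w,-Dv).
$$

The relation $\mathcal A$ is monotone and involves only the ROM. The operator $\Gamma$ is skew-adjoint with $\|\Gamma\|\le\delta$, and computing $\Gamma z$ takes one full-order evaluation.

**Proposition 2.1 (Optimality system and reduced solves).**

(i) *Let $z_d=(v_d,0)$ and $z^\star=(\sqrt\lambda\,u^\star,(y^\star-y_d,\xi^\star/\sqrt\gamma))$, and define $\tilde z$ likewise from the ROM-OCP. Then $z_d-z^\star\in(\mathcal A+\Gamma)(z^\star)$, $e=\|z^\star-\tilde z\|$, and $\Delta_0=\|\Gamma\tilde z\|$.*

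(ii) *Given $f\in\mathcal H$, let $v$ solve*

$$
\min_{v\in\mathcal V}\ \tfrac12\|av-f'\|^2+\tfrac12\operatorname{dist}(\tilde Gv+f'',\mathcal Y)^2, \tag{2.2}
$$

*and let $w=a^{-1}(I-P_{\mathcal Y})(\tilde Gv+f'')$. Then $z=(v,w)$ satisfies $f\in az+\mathcal A(z)$.*

*Proof.* The gradient of $\frac12\operatorname{dist}(\cdot,\mathcal Y)^2$ is $I-P_{\mathcal Y}$. Moreover, $w=(I-P_{\mathcal Y})y$ holds if and only if $w\in N_{\mathcal Y}(y-w)$. Hence the two inclusions are the first-order conditions of (2.1) and (2.2). The formulas for $e$ and $\Delta_0$ follow from the definitions. ∎

We call (2.2) a *reduced solve*. It is the ROM-OCP with control weight $a^2\lambda=\lambda+(1+\gamma)c_r^2$, shifted references, and a shifted penalty as in [7, Rem. 2.6].

**Proposition 2.2 (Primal and dual bounds).** *Let $u_d=0$, $z=(v,w)$, and $-s\in(\mathcal A+\Gamma)(z)$. Then $u=v/\sqrt\lambda$ is admissible, and*

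$$
2J(u)\le\|v\|^2+\|s''\|^2,\qquad \langle z,s\rangle\le\big(\|s'\|^2+\|w\|^2\big)^{1/2}(2J^\star)^{1/2}.
$$

*Proof.* The inclusion says that $-s'-G^*w\in N_{\mathcal V}(v)$ and $w\in N_{\mathcal Y}(Gv-s'')$. In particular, $v\in\mathcal V$ and $Gv-s''\in\mathcal Y$, which gives the first bound. For $\bar v\in\mathcal V$ and $\bar y\in\mathcal Y$ we have

$$
\langle s'+G^*w,\bar v-v\rangle\ge0,\qquad \langle w,Gv-s''-\bar y\rangle\ge0.
$$

Adding these gives $\langle s',\bar v\rangle+\langle w,G\bar v-\bar y\rangle\ge\langle z,s\rangle$. Take $\bar v$ optimal and $\bar y=P_{\mathcal Y}G\bar v$, and apply the Cauchy–Schwarz inequality. ∎

### 2.2. An anchored correction scheme

For $W=f+\mathrm ig$ with $f,g\in\mathcal H$, define the real-linear map $\pi W=f+\delta^{-1}\Gamma g$ and the quadratic forms

$$
q_1(W)=\|f'\|^2+\|g''\|^2+\tfrac2\delta\langle g'',Df'\rangle,\qquad q_2(W)=\|f''\|^2+\|g'\|^2-\tfrac2\delta\langle f'',Dg'\rangle.
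$$

Their sum is $q(W)=\|f\|^2+\|g\|^2+\frac2\delta\langle f,\Gamma g\rangle$. Since $\pi(\mathrm i\delta z)=\Gamma z$ for $z\in\mathcal H$, this construction replaces the unknown operator $\Gamma$ by the known scalar $\mathrm i\delta$.

**Proposition 2.3 (Properties of the forms).** *Let $W\in\mathcal H+\mathrm i\mathcal H$, $z=(v,w)\in\mathcal H$, and $c\in\mathbb C$.*

(i) *We have $q_1(W)\ge\|(\pi W)'\|^2$ and $q_2(W)\ge\|(\pi W)''\|^2$. In particular, $\sqrt q$ is a seminorm.*

(ii) *We have $q(cW)=|c|^2q(W)$ and $q(z+W)=\|z\|^2+2\langle z,\pi W\rangle+q(W)$.*

(iii) *Suppose that $z$, $z_1,\dots,z_k$, and $\Gamma z_1,\dots,\Gamma z_k$ are known. Let $W=cz+Z$, where $Z$ is a given complex linear combination of $z_1,\dots,z_k$. Then $\pi Z$, $q(W)$, and the two numbers*

$$
q_1(W)-\delta^{-1}\operatorname{Im}(c^2)\langle w,Dv\rangle,\qquad q_2(W)+\delta^{-1}\operatorname{Im}(c^2)\langle w,Dv\rangle
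$$

*can be computed without further evaluations.*

*Proof.* (i) We have $q_1(W)-\|(\pi W)'\|^2=\|g''\|^2-\delta^{-2}\|D^*g''\|^2\ge0$, and similarly for $q_2$.

(ii) Multiplication by $c$ multiplies $\|f\|^2+\|g\|^2$ by $|c|^2$. It does the same to $\langle f,\Gamma g\rangle$, because $\Gamma$ is skew-adjoint. The second identity follows by expansion.

(iii) Write $z_j=(v_j,w_j)$. The vectors $Dv_j$ and $D^*w_j$ are known, and hence so is $\pi Z$. Expand $\langle g'',Df'\rangle$ and $\langle f'',Dg'\rangle$. In each expansion, the only term that contains no $v_j$ or $w_j$ is $\operatorname{Re}c\,\operatorname{Im}c\,\langle w,Dv\rangle$. So the two displayed numbers are computable, and their sum is $q(W)$. ∎

Let $\omega_\pm=1\pm(a-\mathrm i\delta)$. From $|\omega_\pm|^2=2a(a\pm1)$ and (1.4) we get

$$
\omega_++\omega_-=2,\qquad |\omega_-|=\rho|\omega_+|,\qquad \rho|\omega_+|^2=2a\delta. \tag{2.3}
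$$

**Algorithm 2.4.** Choose $\chi_1,\dots,\chi_{k+1}\in[\rho^2,1)$ and set $t_0=1$, $P_0=Q_0=0$. For $j=1,\dots,k+1$:

1. Set $t_j=\chi_jt_{j-1}$, $h_j=\dfrac{1-t_{j-1}}{1-t_j}$, and $W_j=\dfrac{h_j}2\big(\chi_j\omega_+P_{j-1}-\omega_-Q_{j-1}\big)$.
2. By a reduced solve, find $z_j$ with $\pi W_j\in az_j+\mathcal A(z_j)$.
3. Set $X_j=(a-\mathrm i\delta)z_j-W_j$, $P_j=z_j-X_j$, and $Q_j=z_j+X_j$.
4. If $j\le k$, compute $\Gamma z_j$.

Each $W_j$ is a complex combination of $z_1,\dots,z_{j-1}$, so $\pi W_j$ is available in step 2. The algorithm therefore uses $k$ evaluations and $k+1$ reduced solves. For the analysis, put

$$
s_j=\pi X_j=az_j-\Gamma z_j-\pi W_j,\qquad R_j=z_j-\tfrac{h_j}2(\chi_jP_{j-1}+Q_{j-1}).
$$

**Lemma 2.5 (Invariant).** *For $1\le j\le k+1$, we have $-s_j\in(\mathcal A+\Gamma)(z_j)$ and*

$$
q(P_j)-t_jq(Q_j)\le-(1-t_j)\,\frac{\chi_j-\rho^2}{1-\chi_j}\,|\omega_+|^2q(R_j)\le0. \tag{2.4}
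$$

*Proof.* The inclusion restates step 2. For $j\ge2$, Proposition 2.3(ii) and the monotonicity of $\mathcal A+\Gamma$ give

$$
q(P_j-P_{j-1})-q(Q_j-Q_{j-1})=-4\langle z_j-z_{j-1},s_j-s_{j-1}\rangle\ge0. \tag{2.5}
$$

We have $P_j=\omega_-z_j+W_j$ and $Q_j=\omega_+z_j-W_j$. With $\omega_++\omega_-=2$, this yields

$$
P_j-\chi_jh_jP_{j-1}=\omega_-R_j,\qquad Q_j-h_jQ_{j-1}=\omega_+R_j. \tag{2.6}
$$

Let $\nu=\chi_j(1-t_{j-1})/(1-\chi_j)\ge0$, which vanishes for $j=1$. Then

$$
1+\nu=\frac{1-t_j}{1-\chi_j},\qquad t_j+\nu=\chi_j(1+\nu),\qquad \frac{\nu}{1+\nu}=\chi_jh_j,\qquad\frac\nu{t_j+\nu}=h_j.
$$

Completing squares and inserting (2.6), we obtain

$$
\begin{aligned}
q(P_j)+\nu q(P_j-P_{j-1})&=(1+\nu)|\omega_-|^2q(R_j)+\chi_jh_j\,q(P_{j-1}),\\
t_jq(Q_j)+\nu q(Q_j-Q_{j-1})&=\chi_j(1+\nu)|\omega_+|^2q(R_j)+\chi_jh_jt_{j-1}\,q(Q_{j-1}).
\end{aligned}
$$

Subtract the second line from the first and use (2.5) and (2.3):

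$$
q(P_j)-t_jq(Q_j)\le(1+\nu)(\rho^2-\chi_j)|\omega_+|^2q(R_j)+\chi_jh_j\big(q(P_{j-1})-t_{j-1}q(Q_{j-1})\big).
$$

The last term is zero for $j=1$, and it is nonpositive for $j\ge2$ by induction. ∎

Expanding $q(z_j\mp X_j)$ and dividing by $1-t_j$ turns (2.4) into

$$
\|z_j\|^2+q(X_j)+\frac{\chi_j-\rho^2}{1-\chi_j}|\omega_+|^2q(R_j)\le2\,\frac{1+t_j}{1-t_j}\,\langle z_j,s_j\rangle. \tag{2.7}
$$

### 2.3. The resulting bounds

**Theorem 2.6 (Computed control and value enclosure).** *Let $u_d=0$ and $k\ge0$. Run Algorithm 2.4 with $\chi_1=\dots=\chi_k=\rho^2$, and write $z=(v,w)$, $s$, $W$, $X$, $R$ for the quantities of step $k+1$.*

(i) *If $\chi_{k+1}=\rho^2$, then $u=v/\sqrt\lambda$ is admissible and $J(u)\le\coth^2((k+1)\theta)\,J^\star$.*

(ii) *If $\chi_{k+1}=\rho$, then the numbers*

$$
\begin{aligned}
\alpha&=\|v\|^2+q_2(X)+a\delta\,q_2((1+\mathrm i)R),\\
\beta&=\|w\|^2+q_1(X)+a\delta\,q_1((1+\mathrm i)R),\\
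\mu&=a\|z\|^2-\langle z,\pi W\rangle
\end{aligned}
$$

*are computable from the $k$ evaluations. Set $\overline J=\alpha/2$ and $\underline J=\mu^2/(2\beta)$, with $\underline J=0$ if $\mu=0$. Then*

$$
\underline J\le J^\star\le\overline J\le\coth^2\big((k+\tfrac12)\theta\big)\,\underline J.
$$

*Proof.* Since $\langle z,\Gamma z\rangle=0$, we have $\mu=\langle z,s\rangle$. Suppose that numbers $\alpha,\beta$ and $C>0$ satisfy

$$
\alpha\ge\|v\|^2+\|s''\|^2,\qquad\beta\ge\|w\|^2+\|s'\|^2,\qquad\alpha+\beta\le2C\mu. \tag{2.8}
$$

Then $\mu\ge0$. If $\mu=0$, then $\alpha=0$, and Proposition 2.2 gives $J(u)=J^\star=0$. If $\mu>0$, Proposition 2.2 gives $\beta>0$. Together with $\alpha\beta\le C^2\mu^2$, it also gives

$$
\mu^2/\beta\le2J^\star\le2J(u)\le\alpha\le C^2\mu^2/\beta.
$$

It remains to verify (2.8) in both cases, and computability in case (ii).

(i) Take $\alpha=\|v\|^2+q_2(X)$ and $\beta=\|w\|^2+q_1(X)$. The first two conditions follow from Proposition 2.3(i). The third is (2.7) with $t_{k+1}=\rho^{2k+2}$, that is, with $C=\coth((k+1)\theta)$.

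(ii) The first two conditions again follow from Proposition 2.3(i). Moreover,

$$
\alpha+\beta=\|z\|^2+q(X)+2a\delta\,q(R).
$$

By (2.3), this is the left-hand side of (2.7) for $\chi_{k+1}=\rho$. Since $t_{k+1}=\rho^{2k+1}$, the third condition holds with $C=\coth((k+\frac12)\theta)$.

Finally, $X$ and $(1+\mathrm i)R$ have the form required in Proposition 2.3(iii), with $c=a-\mathrm i\delta$ and $c=1+\mathrm i$. Because

$$
\operatorname{Im}\big((a-\mathrm i\delta)^2\big)+a\delta\operatorname{Im}\big((1+\mathrm i)^2\big)=0,
$$

the unknown number $\langle w,Dv\rangle$ cancels in both $\alpha$ and $\beta$. ∎

The enclosure has length at most $J^\star/\sinh^2((k+\frac12)\theta)$. We have

$$
2\sinh^2(\tfrac32\theta)=\cosh\theta\,(1+4\sinh^2\theta)-1\ge4\sinh^3\theta=4\delta^{-3}.
$$

So for $u_d=0$ and every $\delta>0$, one evaluation yields

$$
\overline J-\underline J\le\tfrac12\delta^3J^\star. \tag{2.9}
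$$

**Remark 2.7 (Nonzero reference input).** There are two ways to reduce to $u_d=0$.

(a) Spend one evaluation on $Gv_d$, and replace $\mathcal V$ and $\mathcal Y$ in (2.1) by $\mathcal V-v_d$ and $\mathcal Y-Gv_d$. Theorem 2.6 then applies with the remaining $k-1$ evaluations.

(b) Write $v=v^{(1)}+v^{(2)}$ with $(v^{(1)},v^{(2)})\in(\mathcal V-v_d)\times\{v_d\}$, and regard the pair as a control with zero reference. This adds $\frac\lambda2\|u_d\|^2$ to the cost and replaces $\delta$ by $\sqrt2\,\delta$. By (2.9), one evaluation encloses $J^\star$ in an interval of length at most $\sqrt2\,\delta^3(J^\star+\frac\lambda2\|u_d\|^2)$. So the absolute length is of third order for every $u_d$.

We now turn to the error of the ROM-OCP solution.

**Theorem 2.8 (Two-sided error estimate).** *For every $u_d$ and $k\ge1$, one can compute from $k$ evaluations numbers with*

$$
\underline\Delta\le e\le\overline\Delta\le\coth(k\theta/2)\,\underline\Delta.
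$$

*For $k=1$, let $z$ solve $z_d+(a-1)\tilde z-\Gamma\tilde z\in az+\mathcal A(z)$. Then*

$$
\sqrt{a(a-\delta)}\,\|z-\tilde z\|\le e\le\sqrt{a(a+\delta)}\,\|z-\tilde z\|. \tag{2.10}
$$

*Proof.* Use the first evaluation for $\Gamma\tilde z$, and put

$$
\mathcal A_1(z)=\mathcal A(\tilde z+z)+\tilde z-z_d+\Gamma\tilde z.
$$

This relation is monotone, and $f\in az+\mathcal A_1(z)$ is again a reduced solve. By Proposition 2.1(i), the error $d=z^\star-\tilde z$ satisfies $-d\in(\mathcal A_1+\Gamma)(d)$.

Run $k$ steps of Algorithm 2.4 with $\mathcal A_1$ in place of $\mathcal A$ and all $\chi_j=\rho^2$. This takes $k-1$ further evaluations. Lemma 2.5 used only monotonicity, so $q(P_k)\le\rho^{2k}q(Q_k)$. As in (2.5),

$$
q(P_k)-q(Q_k-2d)=-4\langle z_k-d,s_k-d\rangle\ge0.
$$

Since $q(d)=e^2$, the triangle inequality places $e$ between the two numbers

$$
\tfrac12\big(\sqrt{q(Q_k)}\mp\sqrt{q(P_k)}\big).
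$$

They are computable by Proposition 2.3(iii). The larger is at most $(1+\rho^k)/(1-\rho^k)=\coth(k\theta/2)$ times the smaller. For $k=1$ we have $z_1=z-\tilde z$, $P_1=\omega_-z_1$, and $Q_1=\omega_+z_1$. The identity $\frac14(|\omega_+|\pm|\omega_-|)^2=a(a\pm\delta)$ then gives (2.10). ∎

## 3. Lower bounds for all methods

We first show that certain pairs of finite-dimensional least-squares problems can be hidden inside switched systems. We then find the extremal pairs.

### 3.1. Indistinguishable switched systems

**Definition 3.1.** A *pair of depth $\ell\ge0$* consists of real matrices $M,F_+,F_-$ of equal size, a vector $b$, and a *level* in $\{0,\dots,\ell\}$ for each row index and each column index, such that:

1. $M$ and $b$ are supported on indices of level $0$;
2. an entry of $F_\pm$ vanishes if its row and column levels differ by more than one;
3. $F_+$ and $F_-$ differ only in entries whose row and column both have level $\ell$.

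Its cost functions are $\Phi_\pm(x)=\frac12\|x\|^2+\frac12\|(M+F_\pm)x-b\|^2$.

**Lemma 3.2 (Realization).** *Consider a pair of depth $\ell$ with $\|F_\pm\|<\delta$ and a $k$-evaluation method. Assume either*

(a) *$k=\ell$ and $\eta>0$, or* (b) *$k=\ell+1$ and $\eta=0$.*

*Then there are two instances with a common ROM and configuration on which the method receives identical answers. Their costs satisfy*

$$
J_\pm^\star=\eta+\min\Phi_\pm,\qquad J_\pm(u)\ge\eta+\Phi_\pm(x(u))\quad(u\in\mathscr U_{\rm ad}), \tag{3.1}
$$

*for a map $x(\cdot)$ that does not depend on the sign. In case (a), $u_d=0$. In case (b), the errors satisfy $e_\pm^2=2\min\Phi_\pm$, and these error values can also be realized by indistinguishable instances with $u_d=0$.*

*Both FOMs have two asymptotically stable modes and identity mass and transition matrices. The signal $\sigma$ switches once, and (1.2) holds for all switching signals and horizons.*

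*Proof.* **Step 1: the dynamics.** Choose $\delta_1$ with $\|F_\pm\|<\delta_1<\delta$, and define $\kappa>0$ by $1-\exp(-\kappa T)=\delta_1/\delta$. Put $\vartheta=2\kappa\delta/\delta_1$. Given a matrix $\mathbf M$, factor $\vartheta(c_r/\delta)\mathbf M=C_2B_1$ and consider the SLS with

$$
E_j=I,\qquad K_{i,j}=I,\qquad A_1=A_2=-\kappa I,\qquad B_2=0,\qquad C_1=0. \tag{3.2}
$$

Let $\sigma=1$ up to time $T/2$ and $\sigma=2$ afterwards. Let $\varphi_1$ and $\varphi_2$ be the restrictions of $\sqrt\vartheta\exp(-\kappa|t-T/2|)$ to $(0,T/2)$ and $(T/2,T)$, extended by zero. Both have unit $L^2$ norm. Since $c_r/\delta=\sqrt{\lambda/(1+\gamma)}$, the input-output operator is

$$
u\mapsto\sqrt{\tfrac{\lambda}{1+\gamma}}\;\varphi_2\,\mathbf M\int_0^T\varphi_1u\,dt. \tag{3.3}
$$

Now take any switching signal $\sigma'$ and any horizon. The output is $1_{\{\sigma'=2\}}C_2B_1\psi$, where $\dot\psi=-\kappa\psi+\bar u$, $\psi(0)=0$, and $\bar u=1_{\{\sigma'=1\}}u$. We have

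$$
\|2\kappa\psi-\bar u\|^2=\|\bar u\|^2-4\kappa\langle\psi,\dot\psi\rangle\le\|u\|^2.
$$

Since $\bar u$ vanishes where $\sigma'=2$, the $L^2$ gain is at most

$$
\|C_2B_1\|/(2\kappa)=c_r\|\mathbf M\|/\delta_1. \tag{3.4}
$$

**Step 2: the instances.** Let the matrices of the pair have $n_1$ columns and $n_2$ rows, and let $N=k(n_1+n_2)+1$. Unit vectors $d_0,\dots,d_\ell\in\mathbb R^N$ will be chosen in Step 3. Define isometries $\iota_1\colon\mathbb R^{n_1}\to\mathbb R^{Nn_1}$ and $\iota_2\colon\mathbb R^{n_2}\to\mathbb R^{Nn_2}$ by replacing each coordinate of level $j$ by that multiple of $d_j$. Let $\hat M=M\otimes I_N$. Condition 1 of Definition 3.1 gives

$$
\hat M\iota_1=\iota_2M,\qquad\iota_2^{\mathsf T}\hat M=M\iota_1^{\mathsf T}. \tag{3.5}
$$

The input has $Nn_1$ free channels and one channel fixed at a value $h>0$. That is, $U_{\rm ad}=\mathbb R^{Nn_1}\times\{h\}$. We take $Y_{\rm ad}=\{0\}$ and $y_d=0$, and we put

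$$
\hat b=-\Big(\sqrt\lambda\,h\int_0^T\varphi_1\,dt\Big)^{-1}\iota_2b.
$$

- In case (a), let $\tilde{\mathbf M}=[\hat M,\ \hat b]$ and $\mathbf F_\pm=[\iota_2F_\pm\iota_1^{\mathsf T},\ 0]$. Choose $h$ with $\lambda h^2T/2=\eta$, and let $u_d=0$.
- In case (b), let $\tilde{\mathbf M}=[\hat M,\ 0]$ and $\mathbf F_\pm=[\iota_2F_\pm\iota_1^{\mathsf T},\ \hat b]$. Choose $h$ so large that $\|F_\pm\|+\|\hat b\|\le\delta_1$, and let $u_d\equiv(0,h)$.

The ROM is the system of Step 1 for $\tilde{\mathbf M}$. The FOM is its parallel connection with the system for $\mathbf F_\pm$, which again has the form (3.2). Since $\|\mathbf F_\pm\|\le\delta_1$, the bound (3.4) proves (1.2) for all signals and horizons.

For an admissible $u=(u_0,h)$, put $\hat x=\sqrt\lambda\int\varphi_1u_0\,dt$. By (3.3),

$$
J_\pm(u)=\eta+\tfrac\lambda2\|u_0\|^2+\tfrac12\big\|(\hat M+\iota_2F_\pm\iota_1^{\mathsf T})\hat x-\iota_2b\big\|^2.
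$$

Set $x(u)=\iota_1^{\mathsf T}\hat x$. Then $\lambda\|u_0\|^2\ge\|x(u)\|^2$. Applying $\iota_2^{\mathsf T}$ to the residual and using (3.5) gives the inequality in (3.1). Equality holds for $u_0=\lambda^{-1/2}\varphi_1\iota_1x$ with any $x$, which gives the optimal values.

In case (b), the ROM-OCP has the solution $u_0=0$, with zero output and zero multiplier. Hence

$$
e_\pm^2=(1+\gamma)\|y^\star\|^2+\lambda\|u_0^\star\|^2=2\min\Phi_\pm.
$$

Taking $u_d=0$ instead only adds a constant to all costs, so these errors do not change.

**Step 3: the directions.** By (3.3), the answer to an evaluation at $(u,y)$ depends only on $\int\varphi_1u\,dt$ and $\int\varphi_2y\,dt$. Apart from the last input channel, these integrals consist of $n_1+n_2$ blocks in $\mathbb R^N$.

Choose $d_j$ orthogonal to all blocks of the first $j+k-\ell$ evaluations. This is possible because there are fewer than $N$ blocks in total. In case (a), $d_0$ is unrestricted and is fixed in advance, and the data given to the method depend on no other direction. In case (b), these data depend on no direction at all.

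We check that the choice is not circular. In evaluation number $n\le k$, put $j=n-(k-\ell)$. The blocks of this evaluation are orthogonal to $d_j,\dots,d_\ell$. So when $\iota_2F_\pm\iota_1^{\mathsf T}$ or its transpose is applied to them, only source indices of level at most $j-1$ contribute. By condition 2, the answer involves only $d_0,\dots,d_j$. The same is true of the contribution of $\hat b$, which involves only $d_0$. These vectors are determined by the first $n$ queries, so queries, directions, and answers are defined recursively.

Since $j-1<\ell$, condition 3 shows that every answer is the same for both signs. ∎

The same proof, with a larger $N$, applies if each evaluation consists of any fixed finite number of simulations chosen together.

### 3.2. Extremal pairs

**Lemma 3.3.** *Let $\ell\ge0$.*

(i) *There is a pair of depth $\ell$ with $\|F_\pm\|\le\delta$ whose minima $\min\Phi_\pm$ are positive and have ratio $\coth^2((\ell+\frac12)\theta)$.*

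(ii) *For every $C<\coth^2((\ell+1)\theta)$, there is a pair of depth $\ell$ with $\|F_\pm\|\le\delta$ such that $\min\Phi_+=\min\Phi_->0$ and*

$$
\max\{\Phi_+(x),\Phi_-(x)\}\ge C\min\Phi_+\qquad\text{for all }x.
$$

*In both cases $F_\pm$ has at most $\ell+1$ columns.*

*Proof.* For $n\ge1$ and $\varepsilon=\pm1$, consider the even sequences $f\colon\mathbb Z\to\mathbb R$ with $f(j+n)=\varepsilon f(j)$. Let $\|f\|^2=\sum_{j=0}^{n-1}f(j)^2$. On this space, the operator

$$
(H_{n,\varepsilon}f)(j)=\tfrac\delta2\big(f(j-1)+f(j+1)\big)
$$

is symmetric and has norm at most $\delta$.

For $0\le j\le n/2$, let $\mathbf e_j$ be the unit sequence supported on $\pm j+n\mathbb Z$ and positive at $j$. The index $j=n/2$ is omitted if $\varepsilon=-1$. These sequences form an orthonormal basis in which $H_{n,\varepsilon}$ is tridiagonal. We use two facts about these matrices:

- For $n=2\ell+1$, we have $f(\ell+1)=\varepsilon f(\ell)$. So $H_{n,1}$ and $H_{n,-1}$ differ only in the entry $(\ell,\ell)$.
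- For $n=2\ell+2$, the diagonals vanish, and $H_{n,-1}$ is $H_{n,1}$ without its last row and column.

Let $\zeta=-\mathrm i\rho$. Then $\frac\delta2(\zeta+\zeta^{-1})=\mathrm i$ and $\delta\zeta-\mathrm i=-\mathrm ia$. Therefore $f(j)=\frac{\mathrm i}a\sum_{l\in\mathbb Z}\varepsilon^l\zeta^{|j-ln|}$ solves $(H_{n,\varepsilon}-\mathrm i)f=\mathbf e_0$. Evaluating at $j=0$ gives

$$
m_{n,\varepsilon}:=\mathbf e_0^{\mathsf T}(H_{n,\varepsilon}-\mathrm i)^{-1}\mathbf e_0=\frac{\mathrm i}{a}\,\frac{1+\varepsilon\zeta^n}{1-\varepsilon\zeta^n}. \tag{3.6}
$$

We also use two standard identities, the second for real symmetric $H$:

$$
\min_x\big(\|x\|^2+\|Hx-b\|^2\big)=b^{\mathsf T}(I+HH^{\mathsf T})^{-1}b,\qquad (I+H^2)^{-1}=\operatorname{Im}(H-\mathrm i)^{-1}.
$$

(i) Let $n=2\ell+1$, and give row $j$ and column $j$ the level $j$. Put

$$
F_\pm=H_{n,\pm1},\qquad M=a\,\mathbf e_0\mathbf e_0^{\mathsf T},\qquad b=\mathbf e_0.
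$$

Write $\varepsilon\zeta^n=\mathrm i\tau$. As $\varepsilon$ runs through $\pm1$, the number $\tau$ runs through $\pm\rho^{2\ell+1}$. The Sherman–Morrison formula and (3.6) give

$$
2\min\Phi_\varepsilon=\operatorname{Im}\frac{m_{n,\varepsilon}}{1+am_{n,\varepsilon}}=\frac1a\operatorname{Im}\frac{\mathrm i-\tau}{(1+\mathrm i)(1-\tau)}=\frac1{2a}\,\frac{1+\tau}{1-\tau}. \tag{3.7}
$$

The ratio of the two values is $(1+\rho^{2\ell+1})^2/(1-\rho^{2\ell+1})^2=\coth^2((\ell+\frac12)\theta)$.

(ii) Let $n=2\ell+2$, and give the index $j\in\{0,\dots,\ell+1\}$ the level $\min\{j,\ell\}$. Let $F_+$ be the submatrix of $H_{n,1}$ with rows $j\equiv\ell$ and columns $j\equiv\ell+1$ modulo $2$. The only nonzero entry of its last column is in row $\ell$. Obtain $F_-$ by changing the sign of this entry, and $F_0$ by setting it to zero.

The matrix $H_{n,1}^2$ is the direct sum of $F_+F_+^{\mathsf T}$ and $F_+^{\mathsf T}F_+$. The same relation holds between $F_0$ and $H_{n,-1}$ padded by a zero row and column. Put

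$$
g_\varepsilon=\mathbf e_0^{\mathsf T}(I+H_{n,\varepsilon}^2)^{-1}\mathbf e_0=\operatorname{Im}m_{n,\varepsilon}.
$$

Since $\zeta^n=(-1)^{\ell+1}\rho^{2\ell+2}$, formula (3.6) shows that $\coth^2((\ell+1)\theta)$ equals $g_{-1}/g_1$ for even $\ell$ and $g_1/g_{-1}$ for odd $\ell$. Let $\Phi_0$ denote the cost function with $F_0$ in place of $F_\pm$.

If $\ell$ is even, then $0$ is a row index. Take $M=0$ and $b=\mathbf e_0$. Then

$$
2\min\Phi_+=g_1,\qquad 2\min\Phi_0=g_{-1}.
$$

If $\ell$ is odd, then $0$ is a column index. Append a row of level $0$ in which $F_\pm$ and $F_0$ vanish. Let $M$ equal $\Lambda\mathbf e_0^{\mathsf T}$ in this row and zero elsewhere, and let $b$ be the unit vector of this row. Then $2\Phi(x)=x^{\mathsf T}(I+F^{\mathsf T}F)x+(\Lambda x_0-1)^2$. Minimizing first for fixed $x_0$ gives

$$
2\min\Phi_+=(1+\Lambda^2g_1)^{-1},\qquad2\min\Phi_0=(1+\Lambda^2g_{-1})^{-1}.
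$$

In both cases $\min\Phi_0\ge C\min\Phi_+$, provided $\Lambda$ is large when $\ell$ is odd. Changing the sign of $x_{\ell+1}$ shows that $\min\Phi_-=\min\Phi_+$. Finally, the cost is convex in $F$, so $\frac12(\Phi_++\Phi_-)\ge\Phi_0$. ∎

### 3.3. The optimal constants

**Theorem 3.4 (Limits of certification).** *Fix $\lambda,\gamma,c_r,T>0$, define $\delta$ and $\theta$ by (1.4), and consider the deterministic $k$-evaluation methods of Section 1.*

(i) *Over the instances with $u_d=0$, for every $k\ge0$,*

$$
\mathsf V_k=\coth^2\big((k+\tfrac12)\theta\big),\qquad\mathsf C_k=\coth^2\big((k+1)\theta\big).
$$

(ii) *Over all instances, for every $k\ge1$,*

$$
\mathsf V_k=\coth^2\big((k-\tfrac12)\theta\big),\qquad\mathsf C_k=\coth^2(k\theta).
$$

(iii) *Over either class, for every $k\ge1$,*

$$
\coth\big((k-\tfrac12)\theta\big)\le\mathsf E_k\le\coth(k\theta/2).
$$

*In particular, $\mathsf E_1=\coth(\theta/2)=\delta+\sqrt{1+\delta^2}$.*

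*Proof.* The upper bounds are Theorem 2.6, Remark 2.7(a), and Theorem 2.8.

For the lower bounds, fix a method. Take $\delta_0\in(0,\delta)$ and put $\theta_0=\operatorname{arsinh}(1/\delta_0)$. Apply Lemma 3.3 with $\delta_0$ in place of $\delta$. For (i), realize its pairs by Lemma 3.2(a) with $\ell=k$. For (ii) and (iii), use Lemma 3.2(b) with $\ell=k-1$. The method returns the same result on the two instances.

For the pair of Lemma 3.3(i), a valid enclosure contains both numbers $\eta+\min\Phi_\pm$. Letting $\eta\downarrow0$ in case (a) gives

$$
\mathsf V_k\ge\coth^2\big((\ell+\tfrac12)\theta_0\big).
$$

In case (b), a valid estimator is at least the larger of $e_+$ and $e_-$. On the other instance, its effectivity is therefore at least $\coth((k-\frac12)\theta_0)$.

For the pair of Lemma 3.3(ii), the inequality in (3.1) shows that the returned control costs at least $\eta+C\min\Phi_+$ on one of the instances. Both have optimal value $\eta+\min\Phi_+$. Hence $\mathsf C_k\ge\coth^2((\ell+1)\theta_0)$.

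Letting $\delta_0\uparrow\delta$ completes the proof. ∎

**Corollary 3.5 (Number of evaluations).** *Over the instances with $u_d=0$, the least $k$ for which a $k$-evaluation method guarantees $\underline J\le J^\star\le\overline J\le(1+\epsilon)\underline J$ is*

$$
k=\left\lceil\frac{\operatorname{arsinh}(\epsilon^{-1/2})}{\operatorname{arsinh}(1/\delta)}-\frac12\right\rceil.
$$

*For fixed $\epsilon,\lambda,c_r>0$, this is asymptotic to $c_r\sqrt{\gamma/\lambda}\,\operatorname{arsinh}(\epsilon^{-1/2})$ as $\gamma\to\infty$.*

*Proof.* The infimum $\mathsf V_k$ is attained, and $\mathsf V_k-1=\sinh^{-2}((k+\frac12)\theta)$. ∎

For fixed $k$ and $u_d=0$, we have $\mathsf V_k-1\sim4(\delta/2)^{2k+1}$ as $\delta\to0$. So neither the exponent nor the constant in (2.9) can be improved.

For $k=0$ and $u_d=0$, inserting (1.2) into [7, Cor. 3.5] gives an interval of length at most $(2\delta+\delta^2)\tilde J^\star$, where $\tilde J^\star$ is the reduced optimal value. Since $\mathsf V_0-1\sim2\delta$, that simulation-free bound is already worst-case optimal to leading order.

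**Remark 3.6 (Balanced truncation).** The exact constants refer to the information (1.2). The hard ROMs are nevertheless balanced truncations, as we now show.

Choose the factorizations in Lemma 3.2 from singular value decompositions. Let $\Lambda_1$ and $\Lambda_2$ be the diagonal matrices of singular values of $\vartheta(c_r/\delta)\tilde{\mathbf M}$ and $\vartheta(c_r/\delta)\mathbf F_\pm$. Then the FOM satisfies

$$
B_1B_1^{\mathsf T}\preceq2\operatorname{diag}(\Lambda_1,\Lambda_2),\qquad C_2^{\mathsf T}C_2\preceq2\operatorname{diag}(\Lambda_1,\Lambda_2).
$$

So every positive diagonal matrix $\Sigma\succeq\kappa^{-1}\operatorname{diag}(\Lambda_1,\Lambda_2)$ solves both Lyapunov inequalities for both modes. If its first block is large, truncation gives our ROM. The block $\kappa^{-1}\Lambda_2$ has at most $k+1$ entries, each at most $2c_r$, so the tail bound can be taken to be $(4k+4)c_r$.

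Consequently, if $c_r$ is required to be exactly twice the sum of the neglected singular values, all our lower bounds persist with $\delta/(4k+4)$ in place of $\delta$. In particular, the orders $\delta^{2k+1}$ and $\delta^{2k+2}$ in Theorem 3.4(i) remain sharp. We do not claim exact constants for this smaller class.

## 4. Examples

The table lists rounded values from Theorem 3.4 for $u_d=0$.

| $\delta$ | $\mathsf V_0-1$ | $\mathsf V_1-1$ | $\mathsf V_2-1$ | $\mathsf E_1$ |
|---|---|---|---|---|
| $0.1$ | $0.221$ | $4.96\cdot10^{-4}$ | $1.23\cdot10^{-6}$ | $1.105$ |
| $1$ | $4.83$ | $0.329$ | $0.0500$ | $2.414$ |
| $10$ | $401$ | $44.3$ | $15.7$ | $20.05$ |

The next two examples are problems of the form (2.1) with $v_d=0$, no input constraint, $\tilde G=M$, $D=F$, and $\mathcal Y=\{b\}$.

### 4.1. Value enclosures

The pair of Lemma 3.3(i) for $\ell=1$ is

$$
M=\begin{pmatrix}a&0\\0&0\end{pmatrix},\qquad F_\pm=\begin{pmatrix}0&\delta/\sqrt2\\ \delta/\sqrt2&\pm\delta/2\end{pmatrix},\qquad b=\begin{pmatrix}1\\0\end{pmatrix}.
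$$

Here $\Delta_0^2=\frac12\delta^2\|\tilde z\|^2$. So the interval of [7, Thm. 2.5] has length $\frac12\delta^2\tilde J^\star$, which is exactly of second order.

For $k=1$, the method of Theorem 2.6(ii) consists of the two reduced solves

$$
0\in az_1+\mathcal A(z_1),\qquad-\frac{1+\rho^2}{1+\rho+\rho^2}\,\Gamma z_1\in az_2+\mathcal A(z_2).
$$

Take $\delta=3/4$, so that $a=5/4$ and $\rho=1/3$. By (3.7), the two optimal values are $13/70$ and $14/65$. The method returns exactly

$$
[13/70,\ 14/65]\approx[0.1857,\ 0.2154],
$$

while the interval of [7] is approximately $[0.1737,\ 0.2286]$.

### 4.2. Effectivity

Take the scalars $M=\Lambda$, $F=\delta$, and $b=1$. The error $d=z^\star-\tilde z$ solves

$$
\begin{pmatrix}1&\Lambda+\delta\\-\Lambda-\delta&1\end{pmatrix}d=-\Gamma\tilde z.
$$

Hence $\Delta_0/e=\sqrt{1+(\Lambda+\delta)^2}$, which is unbounded in $\Lambda$ however small $\delta$ is. The upper bound in (2.10) uses the same simulations and one more reduced solve. Its effectivity never exceeds $\delta+\sqrt{1+\delta^2}$.

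## 5. Conclusion

For deterministic methods that know the FOM only through (1.2) and $k$ full-order evaluations, we determined the best worst-case enclosure of the optimal value and the best worst-case cost of a computed control. For $k=1$ we also determined the best worst-case effectivity. At zero reference input, the simulation-free value bound of [7] is optimal to leading order. The value bound of [7] that uses one evaluation can be improved by exactly one order in $c_r$.

The exact value of $\mathsf E_k$ for $k\ge2$ remains open. Our lower bounds use a number of input and output channels that grows with $k$. They do not cover randomized methods, or estimators that draw on further information about the FOM, such as precomputed state residuals.
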